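# MALA with a schedule of annealed proposals

Claude

*Autonomous unpublished manuscript*

### Optimal mixing from the mode for dependent log-concave targets

**Abstract** The annealed MALA of Boisvert-Beaudry and Bédard (2022) multiplies the drift of the Metropolis-adjusted Langevin algorithm (MALA) by an interpolation parameter $\gamma$. Their theory supports the step size $\sigma^2=\ell^2d^{-1/3}$ for targets with i.i.d. components and chains that start in stationarity. Out of stationarity the known cost is of order $d^{1/2}$, as for MALA. We remove both restrictions for smooth, strongly log-concave targets. When $\gamma$ follows a random schedule that ignores the state of the chain, the step size $\ell^2d^{-1/3}$ can be used from the first iteration. From any start near the mode, the acceptance rate stays bounded away from zero and the chain mixes in total variation in $\mathcal O(d^{1/3}\log d)$ iterations. This order is sharp: on a Gaussian example no adaptive choice of small steps and of $\gamma$ improves on it, while MALA needs order $d^{1/2}$ iterations under every step size rule. The results apply to Bayesian logistic regression.

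**Keywords** Annealed proposal · Markov chain Monte Carlo · Metropolis-adjusted Langevin algorithm · Mixing time · Transient phase

**Mathematics Subject Classification (2010)** 60J22 · 65C05 · 62F15

## 1 Introduction

High-dimensional posterior distributions are usually explored by Markov chains, and these chains are tuned by rules derived at equilibrium. A chain is never started at equilibrium, however. A common initial value is the mode, which in high dimension lies far from the bulk of the distribution.

Given a target density $\pi\propto e^{-V}$ on $\mathbb R^d$ and a proposal density $q$, the Metropolis–Hastings sampler draws $y\sim q(x,\cdot)$ and moves from $x$ to $y$ with probability

$$\alpha(x,y)=1\wedge e^{R(x,y)},\qquad R(x,y)=\log\frac{\pi(y)q(y,x)}{\pi(x)q(x,y)} .$$

Building on the balanced proposals of Zanella (2020), Boisvert-Beaudry and Bédard (2022) introduced the annealed MALA, whose proposal distribution is

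$$Q_\gamma(x,\cdot)=\mathcal N\Big(x-\frac{\gamma\sigma^2}{2}\nabla V(x),\ \sigma^2I_d\Big).\tag{1}$$

The case $\gamma=1$ is MALA, for which Roberts and Rosenthal (1998) found the scaling $\sigma^2=\ell^2d^{-1/3}$. Boisvert-Beaudry and Bédard show that a fixed $\gamma\in(1,2]$ forces $\sigma^2=\mathcal O(d^{-1})$. Their Theorem 4 then identifies $d^{-1/3}$ as the rate at which $\gamma$ must approach 1 for the step size $\ell^2d^{-1/3}$ to retain a positive acceptance rate. These results assume i.i.d. target components and $X_0\sim\pi$.

Less is available out of stationarity. Christensen et al. (2005) observed that MALA, started at the mode of a normal target, requires $\sigma^2$ of order $d^{-1/2}$; see Jourdain et al. (2014) and Kuntz et al. (2018) for other targets. The closest work to ours is Bédard (2025), which studies the non-stationary phase of the annealed MALA and again obtains a cost of order $d^{1/2}$. For dependent, strongly log-concave targets and a warm start, MALA mixes in $d^{1/2}$ iterations up to logarithms (Chewi et al., 2021; Wu et al., 2022), and in $d^{3/7}$ iterations under additional smoothness (Chen et al., 2023).

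Smaller exponents are known for other samplers. Higher-order proposals achieve them in stationarity (Durmus et al., 2017; Dobson et al., 2026). Zhang et al. (2026) reach $d^{1/4}$ without a warm start by running Hamiltonian Monte Carlo with the accept/reject step switched off during a first phase.

Our question is what the family (1) can achieve when the accept/reject step is kept throughout. We show that the parameter $\gamma$ lowers the cost of a start at the mode from $d^{1/2}$ to $d^{1/3}\log d$, and that this is the correct order. The framework and the mechanism are described in §2. The mixing bound is stated in §3.1, the admissible final values of $\gamma$ in §3.2, and the lower bounds in §3.3. Logistic regression is treated in §4, and the proofs are in the appendices.

## 2 Leaving stationarity

### 2.1 Dependent targets and initial states

Write $\|\cdot\|$ for the Euclidean norm, $\partial_u$ for the derivative in the direction $u$, and $Z$ for a $\mathcal N(0,I_d)$ vector. We assume that $V\in C^5(\mathbb R^d)$ satisfies the following conditions.

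**(H1)** $I_d\preceq\nabla^2V(x)\preceq\kappa I_d$ for all $x$.

**(H2)** There is a seminorm $|\cdot|_*$ on $\mathbb R^d$ with $\mathbb E|Z|_*^6\le1$ such that, for all $x,u_1,\dots,u_r$,

$$\|\partial_{u_1}\cdots\partial_{u_r}\nabla V(x)\|\le M\sqrt d\,|u_1|_*\cdots|u_r|_*,\qquad r=2,3,4 .$$

Condition (H2) asks that the higher derivatives be no larger, along Gaussian directions, than those of a product target. It is in the spirit of the condition of Mangoubi and Vishnoi (2018) and involves no independence. Examples are given in §4.

The chain may start at any point $x_0$ such that

$$V(x_0)-\min V\le \frac{d}{4\kappa}.\tag{2}$$

This holds at the mode, and whenever $\|\nabla V(x_0)\|^2\le d/(2\kappa)$.

### 2.2 Decomposing the acceptance ratio

Put $h=\sigma^2/2$ and $W=V(y)-V(x)$. Expanding the Gaussian densities in (1) gives

$$R=(\gamma-1)W+\gamma S_\gamma,\qquad S_\gamma=T+\frac{\gamma h}{4}\big(\|\nabla V(x)\|^2-\|\nabla V(y)\|^2\big),\tag{3}$$

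where $T=\frac12\langle y-x,\nabla V(x)+\nabla V(y)\rangle-W$ is the error of the trapezoidal rule. The term $\gamma S_\gamma$ is the log acceptance ratio that the same proposal would have for the tempered target $\pi_\gamma\propto e^{-\gamma V}$. The term $(\gamma-1)W$, which MALA lacks, rewards an increase in energy when $\gamma>1$. To first order, the mean of $W$ is $hd\,G_\gamma(x)$, where

$$G_\gamma(x)=\frac{\Delta V(x)}{d}-\gamma\,\omega(x),\qquad \omega(x)=\frac{\|\nabla V(x)\|^2}{d}.$$

### 2.3 Selecting the interpolation parameter

The following heuristic motivates the sampler. The function $G_\gamma(x)$ is positive exactly when $\gamma$ is below $\Delta V(x)/\|\nabla V(x)\|^2$, a ratio known in physics as the inverse configurational temperature (Rugh, 1997). Suppose that $x$ resembles a draw from $\pi_\beta$, with $\beta-1$ and $\gamma-1$ both of order $\varepsilon$. The two terms of $R$ then have means of order $hd\varepsilon^2$ and $h^2d\varepsilon$. The second is what forces MALA to take $h$ of order $d^{-1/2}$. The first dominates it as long as $\varepsilon\gg h$, and a candidate is then accepted essentially when $\gamma<\beta$.

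Accepting candidates is not enough. If $\gamma$ is far below $\beta$, the state soon stops resembling any tempered target and the advantage may be lost. We need $\gamma$ to lie just below the unknown $\beta$. We therefore draw $\gamma$ from a steeply increasing density. Values above $\beta$ are rejected, and most of the remaining values are close to $\beta$, so the accept/reject step selects the temperature by itself.

## 3 The scheduled annealed MALA

Fix $\sigma^2=2h=\ell^2d^{-1/3}$ for the whole run. Given positive constants $\Gamma,K,\rho,A$, let $\varepsilon_t=\Gamma(1+\rho h)^{-t}$, and let $t_0$ be the first $t$ with $\varepsilon_t<Ah$. The move from $X_t$ to $X_{t+1}$ is an ordinary annealed MALA iteration with parameter

$$\gamma_t=\begin{cases}1+\varepsilon_tB_t,& t<t_0,\\ \bar\gamma,& t\ge t_0,\end{cases}\tag{4}$$

where the $B_t$ are independent with density $Kb^{K-1}$ on $[0,1]$. The same $\gamma_t$ appears in the numerator and the denominator of the acceptance ratio. Each transition is therefore reversible with respect to $\pi$ and costs one evaluation of $V$ and $\nabla V$.

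### 3.1 Keeping the stationary step size

**Theorem 1** *Let $\kappa\ge1$ and $M,\ell,\nu>0$. There are constants $\Gamma,K,\rho,A$ depending only on $(\kappa,M,\ell)$, and positive constants $c,C,d_0$ depending also on $\nu$, with the following property. Suppose that $d\ge d_0$, that $V$ satisfies* (H1) *and* (H2)*, that $X_0=x_0$ satisfies* (2)*, and that $|\bar\gamma-1|\le\nu d^{-1/3}$. Then the annealed MALA with $\sigma^2=\ell^2d^{-1/3}$, schedule* (4) *and candidates $Y_{t+1}$ satisfies*

*(a) $\mathbb E[\alpha(X_t,Y_{t+1})]\ge c$ for every $t\ge0$;*

*(b) $\|\mathcal L(X_t)-\pi\|_{\rm TV}\le Cd^{-1/3}\log d$ for every $t\ge Cd^{1/3}\log d$.*

*Proof* See §B.1–§B.4.

Part (a) carries the positive acceptance rate in Theorem 4 of Boisvert-Beaudry and Bédard (2022) over to dependent targets and to every iteration of a non-stationary run. Part (b) adds convergence of the whole $d$-dimensional law. No smallness condition is placed on $\ell$. The final parameter may be the value $\bar\gamma=1+d^{-1/3}$ that those authors recommend in high dimension.

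### 3.2 Tuning the final interpolation parameter

The condition on $\bar\gamma$ cannot be relaxed.

**Proposition 2** *Consider targets satisfying* (H1) *and* (H2) *with $\kappa,M$ independent of $d$. Let $X\sim\pi$, $\sigma^2=\ell^2d^{-1/3}$ and $\gamma=\gamma_d\in[0,2]$. Then $\liminf_{d}\mathbb E[\alpha(X,Y)]>0$ if and only if $d^{1/3}|\gamma_d-1|$ is bounded.*

*Proof* See §B.5.

This also corrects a boundary case of the earlier Theorem 4, whose criterion for $\gamma_d=1+d^{-\lambda_d}$ is $\lim\lambda_d\ge1/3$. If $\lambda_d=1/3-(\log d)^{-1/2}$ for large $d$, that criterion holds, yet the acceptance rate on a standard normal target tends to zero. For the targets considered here, the exact condition is $\lambda_d\ge1/3-\mathcal O(1/\log d)$.

### 3.3 Comparing with other tunings

A *tuning rule* chooses $(\gamma_t,\sigma_t)$ as any measurable function of the past of the run and of independent randomness. One annealed MALA iteration is then performed with these values. The rule may use full knowledge of the target.

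**Theorem 3** *Let $d$ be even, $V(x)=\frac12\sum_{i\le d/2}x_i^2+\sum_{i>d/2}x_i^2$ and $X_0=0$. There are absolute constants $c,d_0>0$ such that the following hold for $d\ge d_0$.*

*(a) Under every tuning rule with $\gamma_t\ge0$ and $\max(1,\gamma_t)\sigma_t^2\le1/2$, we have $\|\mathcal L(X_t)-\pi\|_{\rm TV}\ge1/2$ for all $t\le cd^{1/3}\log d$.*

*(b) Under every tuning rule with $\gamma_t\equiv1$, we have $\|\mathcal L(X_t)-\pi\|_{\rm TV}\ge1/2$ for all $t\le cd^{1/2}$.*

*Proof* See Appendix C.

This target satisfies (H1) with $\kappa=2$, and (H2) trivially. By part (a), the number of iterations in Theorem 1 has the optimal order, including the logarithm. Part (b) is the phenomenon found by Christensen et al. (2005), stated for adaptive step sizes. It shows that the gain in Theorem 1 is due to $\gamma$.

## 4 Bayesian logistic regression

**Proposition 4** *Let $V$ be the sum of a quadratic polynomial and $\sum_{j=1}^n\psi_j(a_j^\top x)$. Suppose that $\sum_ja_ja_j^\top\preceq I_d$, that $\psi_j\in C^5$, and that $|\psi_j^{(r)}|\le M_0$ for $r=3,4,5$. Then* (H2) *holds with $M=16M_0$, whatever the value of $n$.*

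*Proof* See Appendix D.

Taking the $a_j$ to be the coordinate vectors gives product targets, whose components need not be identically distributed.

For logistic regression, consider responses $y_j\in\{0,1\}$, a design matrix $\mathbf X$ with rows $\mathbf X_j$, and a $\mathcal N(0,I_d)$ prior. The posterior has potential

$$V(x)=\tfrac12\|x\|^2+\sum_{j=1}^n\big\{\log(1+e^{\mathbf X_jx})-y_j\mathbf X_jx\big\}.$$

Suppose that $\mathbf X^\top\mathbf X\preceq LI_d$ with $L\ge1$. Then (H1) holds with $\kappa=1+L/4$, and Proposition 4 applies with $a_j=\mathbf X_j^\top/\sqrt L$ and $M_0=L^{5/2}$. Started at the posterior mode, the sampler therefore mixes in $\mathcal O(d^{1/3}\log d)$ iterations for every response vector. The constant $L$ stays bounded, with high probability, when $n/d$ is bounded and the design has independent $\mathcal N(0,1/d)$ entries.

## 5 Discussion

The interpolation parameter was introduced to improve MALA at equilibrium in finite dimensions. Out of equilibrium it changes the exponent of the dimension: a schedule for $\gamma$ lets the chain travel from the mode to the bulk at the stationary step size, while every transition preserves $\pi$.

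Some limitations remain. Strong log-concavity is used throughout, so the non-log-concave product targets allowed by Boisvert-Beaudry and Bédard (2022) are not covered. We make no claim about initial states that violate (2). The schedule starts with values of $\gamma$ above 2. Its constants were chosen to simplify the proof and have not been tuned numerically. Practical values, and the best dependence on $\kappa$, are left open.

## A Appendix: Estimates for a single iteration

### A.1 Conventions and standard inequalities

We may assume that $\min V=V(0)=0$. Write $H=\nabla^2V$ and $\bar V=V/d$. By (H1), $\|x\|^2\le2V(x)$, $\Delta V\ge d$ and $2\bar V\le\omega\le2\kappa\bar V$.

Positive constants $c,C$ depend only on $\kappa,M,\ell$ and on parameters that have already been fixed, and $d$ is always sufficiently large. We write $O_2(b)$ for a random variable whose $L^2$ norm, given the current state, is at most $Cb$. Since $h^3d=\ell^6/8$,

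$$h^2d\asymp\sigma\sqrt d\asymp 1/h,\qquad \sigma/\sqrt d\asymp h^2 .$$

We realise the acceptance indicator as $I=\mathbb 1\{R+\Theta>0\}$, where $\Theta$ is an independent standard exponential variable.

Let $\mu\propto e^{-U}$ be a probability measure on a Euclidean space, with all eigenvalues of $\nabla^2U$ at least 1. We use the following facts (Bakry et al., 2014).

- Poincaré: $\mathrm{Var}_\mu f\le\mathbb E_\mu\|\nabla f\|^2$.
- Talagrand and log-Sobolev: $\mathcal W_2^2(\mu',\mu)\le2\,\mathrm{KL}(\mu'\|\mu)\le\mathbb E_{\mu'}\|\nabla\log(d\mu'/d\mu)\|^2$.
- Concentration: $\mu(f\ge\mathbb E_\mu f+r)\le e^{-r^2/2}$ for 1-Lipschitz $f$.
- Isoperimetry: the $r$-neighbourhood $\mathcal S^r$ of a set $\mathcal S$ satisfies $\mu(\mathcal S^r)\ge\Phi(\Phi^{-1}(\mu(\mathcal S))+r)$, where $\Phi$ is the standard normal c.d.f.

If $\mu$ is such a measure on $\mathbb R^d$ and $F:\mathbb R^d\to\mathbb R^d$ is $L$-Lipschitz, then also

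$$\big(\mathbb E_\mu|F-\mathbb E_\mu F|_*^6\big)^{1/6}\le2L.\tag{A.1}$$

Indeed, $\mu$ is a 1-Lipschitz image of the standard Gaussian measure (Caffarelli, 2000), so we may take $\mu$ Gaussian. The Maurey–Pisier inequality (Pisier, 1986) gives $\mathbb E\varphi(F(Z)-\mathbb EF(Z))\le\mathbb E\varphi(2\nabla F(Z)Z')$ for convex $\varphi$ and an independent copy $Z'$. Given $Z$, the Gaussian vector $\nabla F(Z)Z'$ has covariance at most $L^2I_d$. Jensen's inequality therefore bounds the right side by $\mathbb E\varphi(2LZ')$.

Finally, Chebyshev's inequality gives

$$\mathbb P(|f|\le b)\ge a\quad\Longrightarrow\quad|\mathbb Ef|\le b+(\mathrm{Var}f/a)^{1/2}.\tag{A.2}$$

### A.2 Moments of the acceptance ratio

Let $m_\gamma(x)=\mathbb E\,S_\gamma(x,Y)$ for $Y\sim Q_\gamma(x,\cdot)$.

**Lemma A.1.** *Fix $L\ge1$, and let $\|x\|\le L\sqrt d$ and $\gamma\in[0,L]$. Then*

$$W=hd\,G_\gamma(x)+O_2(1/h),\qquad S_\gamma=m_\gamma(x)+O_2(1).\tag{A.3}$$

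*If moreover $\|\xi\|\le L\sqrt d$, $|\nabla V(\xi)|_*\le L$ and $\beta\in[0,L]$, then*

$$|G_\gamma(x)-G_\beta(\xi)|+h|m_\gamma(x)-m_\beta(\xi)|\le C\big(\|x-\xi\|/\sqrt d+|\gamma-\beta|\big).\tag{A.4}$$

*Proof.* Write $y=x+u$, with $u=\sigma Z-v$ and $v=\gamma h\nabla V(x)$. We have $\nabla\Delta V=\mathbb E\,\partial_Z^2\nabla V$ and $3\Delta^2V=\mathbb E\langle Z,\partial_Z^3\nabla V\rangle$. Hence (H2) gives $\|\nabla\Delta V\|\le M\sqrt d$ and $|\Delta^2V|\le Md$. The bound on $G$ in (A.4) follows. By the heat equation,

$$\mathbb EV(y)=V(x-v)+h\Delta V(x-v)+O(h^2d)=V(x)+hd\,G_\gamma(x)+O(h^2d).$$

The Poincaré inequality gives $\mathrm{Var}\,W\le C\sigma^2d$. This proves the first part of (A.3).

Next put $N=\nabla V(x+u)-\nabla V(x)$. Then

$$S_\gamma=T-\tfrac12\langle v,N\rangle-\tfrac{\gamma h}4\|N\|^2,\qquad T=\tfrac12\int_0^1s(1-s)\,\partial_u^3V(x+su)\,ds .\tag{A.5}$$

We regard $x,v,\gamma$ as free variables in (A.5). Differentiating in $u$,

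$$2\nabla_uS_\gamma=H(y)u-N-H(y)v-\gamma hH(y)N .$$

Taylor's formula gives

$$H(y)\sigma Z-\nabla V(y)+\nabla V(x-v)=\sigma^2\int_0^1s\,\partial_Z^2\nabla V(x-v+s\sigma Z)\,ds .$$

Therefore, for all $x$ and $v$,

$$\|\nabla_uS_\gamma\|\le C\big(h\sqrt d\,|Z|_*^2+\|v\|+h\sigma\|Z\|\big).\tag{A.6}$$

When $\|v\|\le Ch\sqrt d$, this is $O_2(h\sqrt d)$. So $\mathrm{Var}\,S_\gamma\le C\sigma^2h^2d\le C$, which completes (A.3).

Let $\bar S(x,v,\gamma)$ be the mean of $S_\gamma$ in (A.5), for $\|v\|\le Ch\sqrt d$. The heat equation gives $\|\mathbb EN\|\le\kappa\|v\|+hM\sqrt d\le Ch\sqrt d$. Hence

$$\nabla_v\bar S=-\mathbb E\nabla_uS_\gamma-\tfrac12\mathbb EN=O(h\sqrt d),\qquad\partial_\gamma\bar S=-\tfrac h4\mathbb E\|N\|^2=O(h^2d).$$

Replacing $(\gamma h\nabla V(x),\gamma)$ by $(\beta h\nabla V(\xi),\beta)$ thus changes $\bar S$ by at most $Ch^2d\,(\|x-\xi\|/\sqrt d+|\gamma-\beta|)$.

It remains to show that $\nabla_x\bar S=O(h^2\sqrt d)$ at every $x$ when $v=\beta h\nabla V(\xi)$. In that case $|v|_*\le Ch$ and $\mathbb E|u|_*^4\le Ch^2$. We treat the three terms of (A.5) in turn.

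- In $\nabla_xT$, replacing $\partial_u^3\nabla V(x+su)$ by $\partial_u^3\nabla V(x)$ costs at most $M\sqrt d\,|u|_*^4$. In $\mathbb E\,\partial_u^3\nabla V(x)$ the terms odd in $Z$ vanish, and the others are $O(\sqrt d\,(\sigma^2h+h^3))$.
- We have $\nabla_x\langle v,N\rangle=\partial_u\partial_v\nabla V(x)+O(\sqrt d\,|v|_*|u|_*^2)$. The first summand has mean $-\partial_v^2\nabla V(x)=O(h^2\sqrt d)$, and the second has mean of the same order.
- We have $\frac12\nabla_x\|N\|^2=(H(y)-H(x))N$, of norm at most $\kappa\|\mathbb EN\|+M\sqrt d\,|u|_*|N-\mathbb EN|_*$. Since $N$ is $\kappa\sigma$-Lipschitz in $Z$, (A.1) bounds the mean by $Ch\sqrt d$. This term carries a further factor $h$ in (A.5). □

### A.3 Typical sets of the tempered targets

For $\beta\in[1,5\kappa]$, let $\mathbb E_\beta$ denote expectation under $\pi_\beta$, and put $e(\beta)=\mathbb E_\beta\bar V$. Integration by parts gives

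$$\mathbb E_\beta\nabla V=0,\quad\beta\,\mathbb E_\beta\langle X,\nabla V\rangle=d,\quad\beta\,\mathbb E_\beta\|\nabla V\|^2=\mathbb E_\beta\Delta V,\quad \beta^2\,\mathrm{Cov}_\beta(V,\langle X,\nabla V\rangle)=d .$$

It follows that $\mathbb E_\beta\|X\|^2\le d$ and $1/(2\kappa\beta)\le e(\beta)\le1/\beta$. By the Poincaré inequality, $V$ and $\langle X,\nabla V\rangle$ have variances at most $Cd$. The last identity and the Cauchy–Schwarz inequality then give $-e'(\beta)=\mathrm{Var}_\beta(V)/d\in[c,C]$.

Let $\beta_j=1+jh$ for $0\le j\le j_*$, where $j_*$ is the first index with $\beta_{j_*}\ge4\kappa$. With $e_j=e(\beta_j)$,

$$ch\le e_j-e_{j+1}\le Ch,\qquad\tfrac1{2\kappa}\le e_0\le1,\qquad e_{j_*}\le\tfrac1{4\kappa}.\tag{A.7}$$

The Talagrand and log-Sobolev inequalities also give $\mathcal W_2(\pi_{\beta_j},\pi_{\beta_{j+1}})\le Ch\sqrt d$.

**Lemma A.2.** *There are a constant $a>0$ and compact sets $\mathcal T_0,\dots,\mathcal T_{j_*}$, with $\pi_{\beta_j}(\mathcal T_j)\ge a$, such that every $\xi\in\mathcal T_j$ satisfies*

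1. *$\|\xi\|\le C\sqrt d$, $|\nabla V(\xi)|_*\le C$ and $|\bar V(\xi)-e_j|\le h$;*
2. *$|G_{\beta_j}(\xi)|\le Ch$ and $|m_{\beta_j}(\xi)|\le C$;*
3. *$Q_{\beta_j}(\xi,\mathcal T_j)\ge a$;*
4. *$\mathrm{dist}(\xi,\mathcal T_i)\le Ch\sqrt d$ whenever $|i-j|=1$.*

The first step of the proof uses the antisymmetry of the log acceptance ratio, whose role in optimal scaling was stressed by Vogrinc and Kendall (2021). The second adapts the classical deletion argument that finds a subgraph of large minimum degree in a graph of large average degree.

*Proof. Step 1: good pairs.* Fix $\beta=\beta_j$ and write $S=S_\beta(x,y)$. Let $\mu(dx,dy)=\pi_\beta(dx)Q_\beta(x,dy)$, and let $\mu^*$ be its image under $(x,y)\mapsto(y,x)$. Then $d\mu^*/d\mu=e^{\beta S}$.

Define $z$ by $x=y-\beta h\nabla V(y)+\sigma z$. Under $\mu^*$ the pair $(y,z)$ has law $\pi_\beta\otimes\mathcal N(0,I_d)$. In these coordinates the gradient of $S$ is $(\nabla_yS+(I_d-\beta hH(y))\nabla_xS,\ \sigma\nabla_xS)$. The log-Sobolev inequality therefore gives

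$$-\mathbb E_\mu[\beta S]=\mathrm{KL}(\mu\|\mu^*)\le C\,\mathbb E_\mu\big[\|(\nabla_x+\nabla_y)S\|^2+h\|\nabla_yS\|^2\big].$$

By (A.6), the second term contributes at most $Ch^3d\le C$. For the first,

$$(\nabla_x+\nabla_y)S=\tfrac12\int_0^1s(1-s)\,\partial_u^3\nabla V(x+su)\,ds-\tfrac{\beta h}2\big\{(H(y)-H(x))\nabla V(x)+H(y)N\big\}.$$

Its norm is at most $C\sqrt d\,(|u|_*^3+h|u|_*|\nabla V(x)|_*)+Ch\|u\|$. By (A.1), $\mathbb E_\mu|\nabla V(x)|_*^6\le C$, and so $\mathbb E_\mu|u|_*^6\le Ch^3$. The first term thus also contributes at most $Ch^3d$.

Since $\mathbb E_\mu e^{\beta S}=1$, we conclude that $\mathbb E_\mu|\beta S|\le C$. Choose a constant $s_0$ with $\mu(|\beta S|\le s_0)\ge3/4$.

In the coordinates $(x,Z)$, the gradient of $W$ is $(N-\beta hH(x)\nabla V(y),\ \sigma\nabla V(y))$. Hence $\mathrm{Var}_\mu W\le C\sigma^2d\le C/h^2$. Let $\mathcal H$ be the closed set of pairs $(x,y)$ for which $x$ has property 1 and $|W-\mathbb E_\mu W|\le C/h$. By Markov's inequality and $\mathrm{Var}_\beta\bar V\le C/d$, the constants can be chosen so that $\mu(\mathcal H^c)\le e^{-s_0}/8$. The set

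$$\mathcal G=\{(x,y):(x,y)\in\mathcal H,\ (y,x)\in\mathcal H,\ |\beta S|\le s_0\}$$

is compact and symmetric, and $\mu(\mathcal G)\ge\frac34-(1+e^{s_0})\mu(\mathcal H^c)\ge\frac12$. On $\mathcal G$, both $W$ and $-W$ are within $C/h$ of $\mathbb E_\mu W$, so $|W|\le C/h$.

Put $k_j(x,dy)=\mathbb 1_{\mathcal G}\,(1\wedge e^{\beta S})\,Q_\beta(x,dy)$. The measure $\pi_\beta(dx)k_j(x,dy)$ is symmetric and has mass at least $4a$, where $a=e^{-s_0}/8$.

*Step 2: deletion.* Let $\mathcal T_j^0$ be the set of points with property 1. For all $j$ simultaneously, define

$$\mathcal T_j^{n+1}=\big\{x\in\mathcal T_j^n:\ k_j(x,\mathcal T_j^n)\ge a,\ \ \mathrm{dist}(x,\mathcal T_i^n)\le r\text{ whenever }|i-j|=1\big\}.$$

These sets are compact, because $k_j(\cdot,\mathcal T_j^n)$ is upper semicontinuous by Fatou's lemma. We show by induction that $\pi_{\beta_j}(\mathcal T_j^n)\ge a$ for all $j$, provided that $r$ is a large constant times $h\sqrt d$. The case $n=0$ is clear.

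Assume the claim for $n$. By (A.2), the distance to $\mathcal T_i^n$ has mean at most $a^{-1/2}$ under $\pi_{\beta_i}$. Its mean under a neighbouring $\pi_{\beta_j}$ is then at most $a^{-1/2}+Ch\sqrt d$. For a suitable $r$, independent of $n$, Markov's inequality gives

$$\pi_{\beta_j}\{\mathrm{dist}(\cdot,\mathcal T_i^n)>r\}\le a/4 .$$

The sets decrease with $n$. So the points of level $j$ that fail a distance condition in any of the rounds $0,\dots,n$ have total measure at most $a/2$. Every other point deleted in a round $l$ has $k_j(x,\mathcal T_j^l)<a$. By symmetry, the mass of $\pi_{\beta_j}(dx)k_j(x,dy)$ outside $\mathcal T_j^{n+1}\times\mathcal T_j^{n+1}$ is at most

$$2\sum_{l=0}^n\int_{\mathcal T_j^l\setminus\mathcal T_j^{l+1}}k_j(x,\mathcal T_j^l)\,\pi_{\beta_j}(dx)\le2\Big(a+\frac a2\Big)=3a .$$

Thus $\pi_{\beta_j}(\mathcal T_j^{n+1})\ge a$, which closes the induction.

Set $\mathcal T_j=\bigcap_n\mathcal T_j^n$. Property 4 follows from compactness. Each $\xi\in\mathcal T_j$ has $k_j(\xi,\mathcal T_j)\ge a$, which gives property 3. It also shows that $|S|\le s_0$ and $|W|\le C/h$ with probability at least $a$ under $Q_{\beta_j}(\xi,\cdot)$. Property 2 then follows from (A.2) and (A.3). □

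Put $D_j(x)=\mathrm{dist}(x,\mathcal T_j)/\sqrt d$. Property 4 gives $|D_j-D_{j+1}|\le Ch$. Property 2 and (A.4) give, for $\|x\|\le L\sqrt d$, $\gamma\in[0,L]$ and every $j$,

$$|G_\gamma(x)|+h|m_\gamma(x)|\le C\big(D_j(x)+|\gamma-\beta_j|+h\big).\tag{A.8}$$

### A.4 Contraction towards the typical sets

**Lemma A.3.** *Fix $L\ge1$. Let $\|x\|\le L\sqrt d$, $\gamma\in[0,L]$ and $Y=x-\gamma h\nabla V(x)+\sigma Z$. For each $j$ there is a random variable $\chi\ge0$ with $\mathbb Ee^{c\chi^2}\le2$ such that*

$$D_j(Y)\le(1-h)D_j(x)+Ch|\gamma-\beta_j|+h^2\chi .\tag{A.9}$$

*If $|\bar V(x)-e_j|\le Lh$, then also*

$$D_j(Y)\le(1-h/2)D_j(x)+Ch\big(|G_\gamma(x)|+h\big)+h^2\chi .\tag{A.10}$$

*Proof.* Write $\beta=\beta_j$ and $D=D_j(x)$. Let $\xi$ be a nearest point of $\mathcal T_j$ to $x$, and set $Y'=\xi-\beta h\nabla V(\xi)+\sigma Z$ and $\chi=D_j(Y')/h^2$. As a function of $Z$, $\chi$ is $C$-Lipschitz and vanishes with probability at least $a$. Its exponential moment bound follows from (A.2) and concentration. Moreover,

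$$D_j(Y)\le\|Y-Y'\|/\sqrt d+h^2\chi .$$

The map $x\mapsto x-\beta h\nabla V(x)$ is $(1-h)$-Lipschitz, which gives (A.9).

Now let $|\bar V(x)-e_j|\le Lh$, so that $\omega(x)\ge2\bar V(x)\ge c$. Since $(\gamma-\beta)\omega(x)=G_\beta(x)-G_\gamma(x)$, the bound (A.8) on $G_\beta(x)$ gives

$$|\gamma-\beta|\le C\big(|G_\gamma(x)|+D+h\big).$$

If $D\le h$, then (A.10) follows from (A.9). Suppose that $D>h$. Strong convexity, applied at $x$ with weight $\gamma$ and at $\xi$ with weight $\beta$, gives

$$\langle x-\xi,\gamma\nabla V(x)-\beta\nabla V(\xi)\rangle\ge(\gamma-\beta)\{V(x)-V(\xi)\}+\tfrac{\gamma+\beta}2\|x-\xi\|^2 .$$

Here $|V(x)-V(\xi)|\le Chd$ and $\gamma+\beta\ge1$. Both $D$ and $|\gamma-\beta|$ are bounded, so

$$\frac{\|Y-Y'\|^2}d\le(1-h)D^2+Ch^2\big(|\gamma-\beta|+D^2+|\gamma-\beta|^2\big)\le(1-h)D^2+Ch^2\big(|G_\gamma(x)|+D\big).$$

Using $\sqrt{D^2+z}\le D+z/(2D)$ and $D>h$, we obtain (A.10). □

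## B Appendix: Proofs of Sections 3.1 and 3.2

### B.1 A barrier function

**Lemma B.1.** *Let $(f_t)$ be adapted to $(\mathcal F_t)$ with $f_0\le0$, and let $\tau$ be a stopping time. On $\{t<\tau\}$, suppose that $f_{t+1}\le f_t+\zeta_t$, where $\mathbb E[\zeta_t^2\mid\mathcal F_t]\le b^2$, and where $\mathbb E[\zeta_t\mid\mathcal F_t]\le0$ whenever $f_t>0$. Then $\mathbb P(f_{n\wedge\tau}\ge w)\le nb^2/w^2$ for every $w>0$.*

*Proof.* We have $(f+\zeta)_+^2\le f_+^2+2f_+\zeta+\zeta^2$. Hence $\mathbb E(f_{n\wedge\tau})_+^2\le nb^2$, and Markov's inequality applies. □

We follow the chain through its energy deficit $\delta$ and its distance $\Lambda$ to the tempered family:

$$\delta(x)=e_0-\bar V(x),\qquad\Lambda(x)=\min_j\big\{D_j(x)+C_0|\bar V(x)-e_j|\big\}.$$

Let $j(x)$ be a minimising index, and put

$$F(x)=\Lambda(x)-\theta\,\delta(x)-C_1\big(\tfrac1{3\kappa}-\bar V(x)\big)_+ .$$

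**Lemma B.2.** *There are $C_0,C_1,C_2\ge1$ and $\theta\in(0,1]$, depending only on $(\kappa,M,\ell)$, such that the following hold whenever $\delta(x)\ge0$, with $j=j(x)$.*

1. *If $\bar V(x)\ge1/(4\kappa)$, then $|\bar V(x)-e_j|\le Ch$.*
2. *If $\bar V(x)\le1/(4\kappa)$, then $F(x)\le-1$.*
3. *If $F(x)\le0$ and $h\le\theta\delta(x)$, then $\Lambda(x)+\beta_j-1\le C\delta(x)$ and $\delta(x)/C_2\le G_1(x)\le C_2\delta(x)$.*

*Proof.* In part 1 we have $e_{j_*}\le\bar V(x)\le e_0$. Suppose that $|\bar V(x)-e_j|$ exceeds the largest spacing in (A.7). Then a neighbouring $e_i$ lies between $e_j$ and $\bar V(x)$. Replacing $j$ by $i$ changes the minimised quantity by at most $Ch-C_0ch$. This is negative for large $C_0$, a contradiction.

On $\{\delta\ge0\}$ we have $\|x\|^2\le2d$, so $\Lambda\le C$. With this constant, $C_1=12\kappa(C+1)$ gives part 2.

For part 3, write $G_1=G_{\beta_j}+(\beta_j-1)\omega$. By (A.8), $|G_{\beta_j}|\le C(\Lambda+h)$. By (A.7), $\beta_j-1\asymp e_0-e_j$, and $|e_0-e_j-\delta|\le\Lambda$. Since $2\bar V\le\omega\le2\kappa$, both $\beta_j-1$ and $G_1$ are at most $C(\delta+\Lambda+h)$. For the same reasons,

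$$G_1\ge c\delta-C(\Lambda+h)\qquad\text{when }\bar V\ge1/(3\kappa).$$

If $\bar V\ge1/(3\kappa)$, then $F\le0$ means $\Lambda\le\theta\delta$, and the claims follow for small $\theta$. If $\bar V<1/(3\kappa)$, then $\delta\ge1/(6\kappa)$, so $\Lambda\le C\delta$. In that case also $G_1\ge1-2\kappa\bar V\ge1/3\ge\delta/3$. □

### B.2 The annealing phase

**Lemma B.3.** *The constants $\Gamma,K,\rho,A$ can be chosen, depending only on $(\kappa,M,\ell)$, so that $\mathbb E[\alpha(X_t,Y_{t+1})]\ge c$ for all $t<t_0$, and $D_0(X_{t_0})\le Ch$ with probability at least $1-Ch\log d$.*

*Proof.* Set $p_+=1/(2\kappa C_2)$ and $\Gamma=2/p_+$. For a number $K\ge1$ to be fixed below, set

$$\rho=\frac{(p_+^2/2)^{K+1}}{K+1},\qquad p_-=\frac{\rho\,p_+^2}{16\kappa},$$

and let $A\ge2/(\theta p_-)$. In Steps 1 to 3, implicit constants do not depend on $K$ or $A$.

Put $p_t=\delta(X_t)/\varepsilon_t$. Let $\tau$ be the first $t$ at which $p_t\notin[p_-,p_+]$ or $F(X_t)>0$. We shall apply Lemma B.1 to

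$$f^1_t=p_t-p_+/2,\qquad f_t^2=2p_--p_t,\qquad f_t^3=F(X_t)/\varepsilon_t+\theta p_-/2 .$$

By (2) and (A.7), $p_+/(8\kappa)\le p_0\le p_+/2$. By Lemma B.2, $F(x_0)\le-1$. So all three processes are nonpositive at time 0.

Condition on the past at a time $t<\tau\wedge t_0$. Write $x=X_t$ and $j=j(x)$, and drop the other time indices. We have $\delta\ge p_-Ah\ge h/\theta$, so part 3 of Lemma B.2 applies. In particular $D_j(x)+|\gamma-\beta_j|\le C\varepsilon$.

*Step 1: which candidates are accepted.* Put

$$g=G_\gamma(x)/\varepsilon=G_1(x)/\varepsilon-\omega(x)B,$$

so that $|g|\le C$. By (A.3), (A.8) and $\varepsilon\ge Ah$,

$$W=hd\,\varepsilon\{g+O_2(1/A)\},\qquad S_\gamma=O_2(\varepsilon/h).\tag{B.1}$$

Since $hd\,\varepsilon^2\ge cA^2$, formula (3) gives $R+\Theta=hd\,\varepsilon^2\{Bg+O_2(1/A)\}$. By Chebyshev's inequality, $I$ differs from $\mathbb 1\{g>0\}$ with probability at most

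$$C/A+\mathbb P(B\le A^{-1/4})+\mathbb P(|g|\le A^{-1/4}).$$

The density of $B$ is at most $K$. If $\omega(x)\ge1/(2+2\Gamma)$, the density of $g$ is at most $CK$. Otherwise $G_\gamma(x)\ge1/2$, and so $g\ge1/(2\Gamma)$. In both cases

$$\mathbb P\big(I\ne\mathbb 1\{g>0\}\big)\le CKA^{-1/4}.\tag{B.2}$$

Part 3 of Lemma B.2 gives $g\ge2\kappa(pp_+-B)$. Hence

$$\mathbb P(g>0)\ge(pp_+)^K,\qquad\mathbb Eg_+\ge\frac{2(pp_+)^{K+1}}{K+1}.\tag{B.3}$$

If $\bar V(x)\ge1/(4\kappa)$, then $\omega\ge1/(2\kappa)$. We can then write $g=\omega(s-B)$ with $s=G_1/(\omega\varepsilon)\le p/p_+\le1$. In this case

$$\mathbb P(g>0)=s^K,\qquad\mathbb Eg_+=\frac{\omega s^{K+1}}{K+1}\le\frac{C_2\,p\,s^K}{K+1}.\tag{B.4}$$

*Step 2: the energy follows the schedule.* By (B.1), $p_{t+1}=(1+\rho h)\big(p-hI\{g+O_2(1/A)\}\big)$. The increment is therefore $O_2(h)$. By (B.2), its mean is

$$h\big\{\rho p-(1+\rho h)\mathbb Eg_++O(KA^{-1/4})\big\}.$$

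If $f_t^1>0$, then (B.3) gives $\mathbb Eg_+\ge2\rho$. The mean is then at most $h\{-\rho+CKA^{-1/4}\}$.

If $f_t^2>0$, then $\delta\le2p_-\Gamma\le1/(4\kappa)$, so $\bar V\ge1/(4\kappa)$. Now (B.4) gives $\mathbb Eg_+\le2\kappa(p/p_+)^2\le\rho p/4$. The mean is then at least $h\{\rho p_-/2-CKA^{-1/4}\}$.

*Step 3: the chain stays close to the tempered family.* Using the index $j$ in the definition of $\Lambda(Y)$,

$$F(Y)-F(x)\le D_j(Y)-D_j(x)+C|W|/d .$$

Since $F(x)\le0$, we also have

$$f^3_{t+1}-f_t^3\le(1+\rho h)\,I\,\{F(Y)-F(x)\}/\varepsilon .$$

By (A.9) and (B.1), the right side is always bounded above by a variable that is $O_2(h)$.

Suppose that $f_t^3>0$. Then $F(x)>-\theta p_-\varepsilon/2>-1$. So $\bar V>1/(4\kappa)$ by Lemma B.2, and $\Lambda\ge F+\theta\delta\ge\theta\delta/2$. Part 1 of Lemma B.2 allows us to use (A.10), and it gives $D_j(x)\ge\Lambda-Ch$. Therefore

$$f_{t+1}^3-f_t^3\le(1+\rho h)\,hI\big\{-\theta p/4+C_3|g|+O_2(1/A)\big\},$$

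with $C_3$ independent of $K$ and $A$. This bound is $O_2(h)$. Now fix $K=\max(1,8C_2C_3/\theta)$. By (B.2)–(B.4), the mean of the bound is at most

$$(1+\rho h)\,h\big\{-\theta p_-(p_-p_+)^K/8+CKA^{-1/4}\big\}.$$

*Step 4: conclusion.* Fix $A$ so large that the error $CKA^{-1/4}$ is at most half the main term in each of the three drift estimates. Require also that the bound in (B.2) be at most $(p_-p_+)^K/2$.

At time $\tau$, one of the three processes exceeds $\theta p_-/2$. Since $t_0\le Ch^{-1}\log d$, Lemma B.1 gives

$$\mathbb P(\tau\le t_0)\le Ct_0h^2\le Ch\log d .$$

Before $\tau\wedge t_0$, the conditional acceptance probability is at least $(p_-p_+)^K/2$ by (B.2) and (B.3). This proves the first claim.

On $\{\tau>t_0\}$, we have $h/\theta\le\delta(X_{t_0})\le Ah$. With $j=j(X_{t_0})$, part 3 of Lemma B.2 gives $D_0(X_{t_0})\le D_j(X_{t_0})+Cjh\le Ch$. □

### B.3 Confinement after the annealing phase

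From now on $\gamma=\bar\gamma$. Let $q$ be the corresponding proposal density and $P$ the Metropolis–Hastings kernel. Put $f=D_0/h$ and $\Omega_b=\{f\le b\}$. By (A.2) and concentration, for every fixed $b\ge1$,

$$\pi(\Omega_b^c)\le e^{-cd^{1/3}} .\tag{B.5}$$

For $D_0(x)\le1$, formulas (3), (A.3), (A.8) and (A.9) give

$$R=O_2(1+f(x)),\qquad f(Y)-f(x)\le h\{-f(x)+C+\chi\}.\tag{B.6}$$

In particular, Jensen's inequality gives $\mathbb EI\ge e^{-\mathbb E|R|}\ge e^{-C(1+f(x))}$.

**Lemma B.4.** *There is a constant $b_0$ such that, for each fixed $b\ge b_0$, the chain with kernel $P$ started in $\Omega_b$ leaves $\Omega_{2b}$ within $k$ steps with probability at most $C_bkh^2$.*

*Proof.* By Jensen's inequality,

$$\exp\{c\,\mathbb E[\chi\mid I=1]^2\}\le\mathbb E[e^{c\chi^2}\mid I=1]\le2/\mathbb EI .$$

So $\mathbb E[\chi\mid I=1]\le C\sqrt{1+f(x)}$, with $C$ independent of $b$. The variable $hI\{-f(x)+C+\chi\}$ therefore has nonpositive mean once $f(x)$ exceeds some constant $b_0$. Apply Lemma B.1 to $f(X_t)-b$, stopped on leaving $\Omega_{2b}$. □

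### B.4 Convergence in total variation

**Lemma B.5.** *Fix $b\ge b_0$. There is a constant $C$ such that $\|P^k(x,\cdot)-\pi\|_{\rm TV}\le Ch\log d$ for all $x\in\Omega_b$ and $k\ge Ch^{-1}\log d$.*

Steps 3 and 4 below are a localised form of the conductance and spectral profile arguments of Lovász and Simonovits (1993), Goel et al. (2006) and Andrieu et al. (2024).

*Proof. Step 1: a nearby law with bounded density.* Let $(X_t)$ be the chain started at $x$, with Gaussian variables $Z_t$ and acceptance indicators $I_t$. On $\Omega_{2b}$ the acceptance probability is at least a constant $a_1>0$. Let $n=\lceil C_4h^{-1}\log d\rceil$, with $C_4$ large in terms of $a_1$.

Draw $X_0'\sim\pi(\cdot\mid\mathcal T_0)$ independently. Let this second process copy the noise and the decisions of the first:

$$Y'_{t+1}=X_t'-\bar\gamma h\nabla V(X_t')+\sigma Z_t,\qquad X_{t+1}'=X_t'+I_t(Y_{t+1}'-X_t').$$

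While $X_t\in\Omega_{2b}$, (B.6) bounds the increment of $f(X_t')$ by a variable with conditional mean at most $h\{-a_1f(X'_t)+C\}$. For a large constant $b'\ge2b$, let $\mathcal A$ be the event that

$$X_t\in\Omega_{2b}\ \text{ and }\ X_t'\in\Omega_{b'}\ \text{ for all }t\le n,\qquad\sum_{t<n}I_t\ge\frac{a_1n}2,\qquad\sum_{t<n}|R(X_t',Y_{t+1}')|\le Cn .$$

The confinement condition fails with probability at most $Cnh^2$. This follows from Lemma B.4 and from Lemma B.1 applied to $f(X'_t)-b'/2$. Until it fails, the terms of both sums have bounded conditional second moments, by (B.6). Chebyshev's inequality for the two stopped martingales then gives

$$\mathbb P(\mathcal A^c)\le Cnh^2+C/n\le Ch\log d .$$

Each accepted move multiplies $\|X_t-X_t'\|$ by at most $1-h/2$. For large $C_4$ we thus have $\|X_n-X_n'\|\le d^{-5}$ on $\mathcal A$.

Fix a deterministic sequence $\iota\in\{0,1\}^n$ with $k$ ones. Let $\xi_0=X_0',\xi_1,\dots,\xi_k$ be the unadjusted chain driven by those $Z_t$ for which $\iota_t=1$. Its joint density is at most

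$$a^{-1}\pi(\xi_0)\prod_{i=1}^kq(\xi_{i-1},\xi_i)=a^{-1}e^{-\sum_iR(\xi_{i-1},\xi_i)}\,\pi(\xi_k)\prod_{i=1}^kq(\xi_i,\xi_{i-1}).$$

On $\mathcal A\cap\{(I_t)_{t<n}=\iota\}$, we have $\xi_k=X_n'$, and the exponential factor is at most $e^{Cn}$. Integrate out $\xi_0,\dots,\xi_{k-1}$ in that order, and sum over the $2^n$ sequences. This shows that $\mu'=\mathcal L(X_n'\mid\mathcal A)$ satisfies $\mu'\le e^{Cn}\pi$.

*Step 2: transfer.* The density of accepted moves is $\tilde p(z,y)=\min\{q(z,y),\pi(y)q(y,z)/\pi(z)\}$. For $\|z\|\le C\sqrt d$, differentiating each branch gives

$$\|\nabla_z\tilde p(z,y)\|\le Cq(z,y)\big(\|z-y\|/h+\sqrt d\big).$$

The integral of the right side over $y$ is at most $Cd$. Consider two chains with kernel $P$, located in $\Omega_{b'}$ at distance at most $d^{-5}$. They can be coupled so that, with probability at least $1-Cd^{-4}$, both reject or both move to the same point. They have therefore met after $n$ steps, except with probability $Cnd^{-4}+(1-c)^n$. It follows that

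$$\|P^{n+k}(x,\cdot)-\mu'P^k\|_{\rm TV}\le Ch\log d\qquad\text{for all }k\ge n.\tag{B.7}$$

*Step 3: conductance.* Let $\Omega=\Omega_{2b'}$. Its $\sigma$-neighbourhood lies in $\Omega_{3b'}$. From every point of $\Omega_{3b'}$, (B.6) shows that $R\ge-C$ with probability at least $0.9$. If $\|z-z'\|\le\sigma$, the proposal distributions at $z$ and $z'$ are at total variation distance at most $2\Phi(1/2)-1<0.4$. So for such points in $\Omega_{3b'}$,

$$\|P^2(z,\cdot)-P^2(z',\cdot)\|_{\rm TV}\le\|P(z,\cdot)-P(z',\cdot)\|_{\rm TV}\le1-2c_0,\qquad c_0=e^{-C}/5 .$$

Let $\|\cdot\|_\pi$ be the norm of $L^2(\pi)$. The Dirichlet form of $P^2$ is $\mathcal E(\varphi)=\|\varphi\|_\pi^2-\|P\varphi\|_\pi^2$.

Take $\mathcal S\subset\Omega$ with $\pi(\mathcal S)=v\le1/2$, and let $\mathcal S_1=\{z\in\mathcal S:P^2(z,\mathcal S^c)<c_0\}$. Every point of $(\mathcal S\cup\mathcal S_1^\sigma)\setminus\mathcal S_1$ crosses between $\mathcal S$ and $\mathcal S^c$ with $P^2$-probability at least $c_0$. If $\pi(\mathcal S_1)\le v/2$, this set has measure at least $v/2$. Otherwise isoperimetry shows that its measure is at least $c\sigma v\sqrt{\log(1/v)}$. Hence

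$$\mathcal E(\mathbb 1_{\mathcal S})\ge cv\min\big\{1,\sqrt{h\log(1/v)}\big\}.$$

Cheeger's inequality (Lawler and Sokal, 1988) states that $\mathcal E(\varphi)\ge\frac12\phi^2\|\varphi\|_\pi^2$ if $\varphi\ge0$ and every level set $\mathcal S=\{\varphi>s\}$, $s\ge0$, satisfies $\mathcal E(\mathbb 1_{\mathcal S})\ge\phi\,\pi(\mathcal S)$. So if $\varphi\ge0$ vanishes outside a subset of $\Omega$ of measure at most $v\le1/2$, then

$$\mathcal E(\varphi)\ge c\min\{1,h\log(1/v)\}\,\|\varphi\|_\pi^2 .\tag{B.8}$$

*Step 4: mixing from $\mu'$.* Let $\varphi_0=d\mu'/d\pi$ and $\varphi_{k+1}=\mathbb 1_\Omega P\varphi_k$. These are the densities of the chain killed on leaving $\Omega$. By Lemma B.4, $\varphi_k$ has mass at least $1-Ckh^2$.

Put $z_k=\|\varphi_k\|_\pi^2$, so that $z_0\le e^{Cn}$. Suppose that $z_k\ge8$. The function $(\varphi_k-z_k/4)_+$ has support of measure at most $4/z_k$ and squared norm at least $z_k/2$. Truncation does not increase $\mathcal E$, so (B.8) gives

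$$z_k-z_{k+1}\ge\mathcal E(\varphi_k)\ge cz_k\min\{1,h\log z_k\}.$$

Thus $\log z_k$ decreases by at least $c$ per step while it exceeds $1/h$, and by a factor $1-ch$ afterwards. So $z_{k_1}\le8$ for some $k_1\le Cn$. The function $\psi_0=\varphi_{k_1}\wedge d$ has mass at least $1-Ch\log d$.

Let $0\le\psi\le d$ have median $\bar\psi$. Apply (B.8) to the two functions $(\psi-\bar\psi)_\pm\mathbb 1_\Omega$. Since $\mathcal E^{1/2}$ is a seminorm bounded by $\|\cdot\|_\pi$, we obtain

$$\mathrm{Var}_\pi\psi\le Ch^{-1}\big\{\mathcal E(\psi)+d^2\pi(\Omega^c)\big\}.$$

Consequently $\mathrm{Var}_\pi(P\psi)\le(1-ch)\mathrm{Var}_\pi\psi+d^2\pi(\Omega^c)$. By (B.5), $\mathrm{Var}_\pi(P^{k_2}\psi_0)\le1/d$ for some $k_2\le Cn$.

The density of $\mu'P^{k_1+k_2}$ dominates $P^{k_2}\psi_0$. Hence $\|\mu'P^{k_1+k_2}-\pi\|_{\rm TV}\le Ch\log d$. The distance to $\pi$ is nonincreasing in time, so (B.7) completes the proof. □

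*Proof of Theorem 1.* By Lemma B.3, there is a constant $b\ge\max(1,b_0)$ such that $X_{t_0}\in\Omega_b$ with probability at least $1-Ch\log d$. Lemma B.5 then gives (b) for all $t\ge t_1$, where $t_1\le Ch^{-1}\log d$.

Part (a) is contained in Lemma B.3 when $t<t_0$. For $t\ge t_0$ we have $\mathbb P(X_t\in\Omega_{2b})\ge1/2$. This follows from Lemma B.4 when $t\le t_1$, and from (b) and (B.5) when $t>t_1$. On $\Omega_{2b}$ the acceptance probability is bounded below, by (B.6). □

### B.5 The admissible final values

*Proof of Proposition 2.* By (B.5), it suffices to consider $x\in\Omega_1$. For such $x$, we have $\omega(x)\asymp1$, and (A.8) gives $G_1(x)=O(h)$. Thus $G_\gamma(x)=-(\gamma-1)\omega(x)+O(h)$. With $z=|\gamma-1|/h$, formulas (3), (A.3) and (A.8) yield

$$R=-\frac{\ell^6}8\,\omega(x)\,z^2+O_2(1+z).$$

If $z$ is bounded, then $\mathbb E[1\wedge e^R]\ge e^{-\mathbb E|R|}\ge c$. If $z\to\infty$ along a subsequence, then $R\to-\infty$ in probability along it, and the acceptance rate tends to zero. □

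## C Appendix: Proofs of Section 3.3

Notation introduced here is local to this appendix, and all constants are absolute.

### C.1 Arbitrary tuning rules

*Proof of Theorem 3(a).* Split $x$ into two blocks $x^{(1)},x^{(2)}$ of length $d/2$, with precisions $\lambda_1=1$ and $\lambda_2=2$. Put $U_i=2\lambda_i\|x^{(i)}\|^2/d-1$. Let $U'$ be the value of $U=(U_1,U_2)$ at the candidate, and let $J=U'-U$. For given parameters, set

$$\eta=\gamma\sigma^2/2\in[0,\tfrac14],\qquad a_i=(1-\eta\lambda_i)^2\in[\tfrac14,1],\qquad\tau_i=\sigma^2-2\eta+\eta^2\lambda_i\in[-1,1].$$

Note that $1-a_i=\lambda_i(\sigma^2-\tau_i)$. Direct computation gives

$$R=-\frac d{4\sigma^2}\sum_i\tau_iJ_i,\qquad 1+U_i'=a_i(1+U_i)+\lambda_i\sigma^2+N_i,$$

$$N_i=\frac\sigma{\sqrt d}\Big\{\sqrt{8\lambda_ia_i(1+U_i)}\,\zeta_i+2\lambda_i\sigma\zeta_i'\Big\}.$$

Here $\zeta_i$ is the component of $Z^{(i)}$ along $x^{(i)}$ (along any fixed direction if $x^{(i)}=0$), and $\zeta_i'=(\|Z^{(i)}\|^2-d/2)/\sqrt d$. The joint law of these variables does not depend on $x$. Each moment of $\chi=1+\Theta+\sum_i(|\zeta_i|+|\zeta_i'|)$ is bounded uniformly in $d$. Rearranging,

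$$J_i=\lambda_i\tau_i(1+U_i)-\lambda_i\sigma^2U_i+N_i,\qquad a_iJ_i=\lambda_i\tau_i(1+U_i')-\lambda_i\sigma^2U_i'+N_i.\tag{C.1}$$

*Step 1: accepted moves near equilibrium are small.* Suppose that either $s=\|U\|\le1/2$, or $s=\|U'\|$ and $s+\chi d^{-1/3}\le1/2$. Put $w=s+\chi d^{-1/3}$ and $r=\sigma^2s+\chi\sigma d^{-1/2}$. We claim that, if the candidate is accepted,

$$\|\tau\|+\|J\|\le Cr,\qquad r\le Cw^2,\qquad\sigma^2+\eta\le Cw.\tag{C.2}$$

In the second case, $2\ge1+U_i'\ge\frac14(1+U_i)-C(1+\sqrt{1+U_i})$. So $U$ is bounded in both cases, and $|N_i|\le C\chi\sigma d^{-1/2}$. By (C.1), $J_i=k_i\tau_i+O(r)$ with $k_i\in[\frac12,12]$.

Acceptance implies $\sum_i\tau_iJ_i\le4\sigma^2\Theta/d\le4r^2$. Hence $\|\tau\|\le Cr$, and then $\|J\|\le Cr$. Next, $\eta^2=\tau_2-\tau_1\le Cr$ and $\sigma^2\le2\eta+|\tau_1|\le C\sqrt r$. The inequality $\sigma^4\le Cr$ forces $\sigma^2\le Cs$ or $\sigma^3\le C\chi d^{-1/2}$. In either case $\sigma^2\le Cw$. Since $\chi d^{-1/2}\le w^{3/2}$, we get $r\le Cw^2$, and finally $\eta\le Cw$.

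*Step 2: the drift near equilibrium.* For fixed parameters, let $b(U)=\mathbb E[IJ]=\mathbb E[(1\wedge e^R)J]$. Differentiate in $U$ with $\zeta,\zeta'$ held fixed. Using $\mathbb E[I\mid\zeta,\zeta']=1\wedge e^R$, we find

$$\|\nabla b(U)\|\le\mathbb E\Big[I\,\|\nabla_UJ\|\Big(1+\frac{d\,\|\tau\|\,\|J\|}{\sigma^2}\Big)\Big].$$

Let $\|U\|\le d^{-1/3}$. On acceptance, (C.2) gives

$$\|\nabla_UJ\|\le C(\eta+\chi\sigma d^{-1/2})\le C\chi^2d^{-1/3},\qquad\frac{d\,\|\tau\|\,\|J\|}{\sigma^2}\le C(d\sigma^2\|U\|^2+\chi^2)\le C\chi^2 .$$

So $b$ is $Cd^{-1/3}$-Lipschitz on this ball.

Invariance of $\pi$ gives $\mathbb E_\pi b(U)=0$. Also $\|b(U)\|\le C(1+\|U\|)$ everywhere, and $\mathbb E_\pi\|U\|^k\le C_kd^{-k/2}$ for every $k$. The complement of the ball therefore contributes $O(1/d)$ to $\mathbb E_\pi b(U)$, and it follows that $\|b(0)\|\le Cd^{-5/6}$. Together with (C.2), this gives, for $\|U\|\le d^{-1/3}$ and uniformly in the parameters,

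$$\|b(U)\|\le Cd^{-1/3}\big(\|U\|+d^{-1/2}\big),\qquad\mathbb E[I\|J\|^2]\le Cd^{-4/3}.\tag{C.3}$$

*Step 3: a Lyapunov function.* Let

$$\Psi(U)=\log\frac{\|U\|^2+d^{-2/3}}{\|U\|^2+d^{-1}} .$$

This function decreases with $\|U\|$ and satisfies

$$0\le\Psi\le\min\Big\{\log d,\frac{d^{-2/3}}{\|U\|^2}\Big\},\qquad\|\nabla\Psi\|\le\min\Big\{\frac C{\|U\|+d^{-1/2}},\frac{2d^{-2/3}}{\|U\|^3}\Big\},\qquad\|\nabla^2\Psi\|\le Cd .$$

We claim that one iteration increases $\Psi$ by at most $Cd^{-1/3}$ on average, for every state and all admissible parameters. For $\|U\|\le d^{-1/3}$, this follows from (C.3) and Taylor's formula.

Let $\|U\|>d^{-1/3}$. Only accepted moves with $s=\|U'\|<\|U\|$ can increase $\Psi$. For a small constant $c_1$, the event $\{\chi>c_1d^{1/6}\}$ has probability $O(1/d)$, so it contributes $O(d^{-1}\log d)$. Moves with $s\ge1/4$ contribute at most $16d^{-2/3}$.

For the remaining moves, (C.2) gives $\|J\|\le C(s+\chi d^{-1/3})^2$. If $s<d^{-1/3}/2$, this would give $d^{-1/3}/2\le\|J\|\le Cc_1^2d^{-1/3}$, which is impossible for small $c_1$. So $s\ge d^{-1/3}/2$ and $\|J\|\le C\chi^2s^2$. The increase in $\Psi$ is then at most

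$$2d^{-2/3}s^{-3}\|J\|\le C\chi^2d^{-1/3}.$$

This proves the claim.

The claim is uniform in the parameters, so it applies to every admissible tuning rule. Since $U(X_0)=(-1,-1)$, we obtain $\mathbb E\Psi(U(X_t))\le C(t+1)d^{-1/3}$. The set $\{\|U\|\le d^{-5/12}\}$ has $\pi$-measure tending to 1, and $\Psi\ge\frac17\log d$ on it. By Markov's inequality, $X_t$ belongs to this set with probability at most $C(t+1)/(d^{1/3}\log d)$. □

### C.2 The usual MALA

*Proof of Theorem 3(b).* Let $J=\|\nabla V(Y)\|^2-\|\nabla V(x)\|^2$. For a quadratic potential we have $T=0$, so (3) with $\gamma=1$ reads $R=-hJ/4$. If $h\ge d^{-1/2}$, then

$$\mathbb E[IJ_+]\le\sup_{z\ge0}ze^{-hz/4}\le2\sqrt d .$$

Suppose instead that $h<d^{-1/2}$ and $\|\nabla V(x)\|^2\le d$. The Hessian $H$ is constant, and $\nabla V(Y)=(I_d-hH)\nabla V(x)+\sigma HZ$. Hence $\mathbb EJ_+\le C(\sigma\sqrt d+hd)\le C\sqrt d$.

Until it first exceeds $d$, the process $\|\nabla V(X_t)\|^2$ therefore gains at most $C\sqrt d$ per iteration on average. It starts at 0, so $\mathbb P(\|\nabla V(X_t)\|^2>d)\le Ct/\sqrt d$. Under $\pi$, the ratio $\|\nabla V\|^2/d$ tends to $3/2$ in probability, and the result follows. □

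## D Appendix: Proof of Section 4

*Proof of Proposition 4.* Discard the indices with $a_j=0$. Put $\hat a_j=a_j/\|a_j\|$ and $w_j=\|a_j\|^2/d$. The assumption on the $a_j$ gives $\|a_j\|\le1$ and $\sum_jw_j\le1$. It also gives $\|\sum_jc_ja_j\|^2\le\sum_jc_j^2$ for all real $c_j$. Define

$$|u|_*=\tfrac12\Big\{\sum_jw_j(\hat a_j^\top u)^8\Big\}^{1/8}.$$

Then $\mathbb E|Z|_*^8\le105/256$, so $\mathbb E|Z|_*^6\le1$. For $r=2,3,4$, Hölder's inequality yields

$$\|\partial_{u_1}\cdots\partial_{u_r}\nabla V\|^2\le M_0^2\sum_j\prod_{i=1}^r(a_j^\top u_i)^2\le M_0^2\,d\sum_jw_j\prod_{i=1}^r(\hat a_j^\top u_i)^2\le M_0^2\,d\prod_{i=1}^r(2|u_i|_*)^2 .$$

This is (H2) with $M=16M_0$. □
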